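# Deciding Asymptotic Independence in Probabilistic Logic Programs on Random Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2021 K. Rückschloß and F. Weitkämper [1] asked when two definable sets of ground atoms of a probabilistic logic program are independent given a third, whatever the domain. Their lifted d-separation gives a sufficient condition. We solve the counterpart of their problem for almost all large domains. Let a function-free program be acyclic or stratified, with rational probabilities and parametric constraints, and ground it on a uniformly random domain with $n$ individuals. We prove that the average conditional mutual information of any three such sets is a polynomial in $n$, up to an exponentially small error. We also give an algorithm that decides whether this polynomial vanishes and otherwise computes its degree. No faithfulness assumption is needed. For the same programs, exact independence on all finite domains is undecidable.

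## 1. Introduction

This paper determines which independence statements a probabilistic logic program (PLP) satisfies on large random domains. The usual tool for deriving independence is the d-separation of T. Verma and J. Pearl [3]. K. Rückschloß and F. Weitkämper [1] lifted it to *context variables*, which are definable sets of ground atoms. They later proved d-separation complete for positive programs with non-degenerate probabilities and singly connected ground graphs [2]. However, a context variable grows with the domain, and observing it can reveal atoms that d-separation treats as hidden.

**Example 1.** *Consider the program*

$$faulty(T):\tfrac12\leftarrow \qquad\qquad reports(E,T):\tfrac12\leftarrow faulty(T)$$
$$leaks(T):\tfrac12\leftarrow faulty(T)\qquad\qquad rusts(T):\tfrac12\leftarrow faulty(T)$$

*Given all reports, leaking and rusting are d-connected. Yet among $n$ individuals a faulty tank goes unreported with probability $2^{-n}$, so the remaining dependence is exponentially small.*

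We show that the dependence is always either exponentially small or asymptotic to $an^d$, with $a>0$ and an integer $d\ge0$. The alternative and the exponent $d$ are computable from the program. This holds for function-free acyclic or stratified programs with rational probabilities, on domains drawn uniformly subject to parametric constraints. Negation, deterministic clauses and hidden predicates of any arity are allowed.

Convergence laws such as those of M. Jaeger [4] and V. Koponen [5] concern the probability of a fixed formula, whereas our three sets all grow with $n$. Building on [7], F. Weitkämper [6] showed that every PLP is asymptotically equivalent to one defined without quantifiers. This is our first step, but it leaves the hidden predicates in place. For exchangeable $k$-ary structures, N. Ackerman, C. Freer and R. Patel [8] obtained the leading term $Cn^k+o(n^k)$ of the entropy. Independence depends on all lower terms as well, including the constant one.

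Our main tool is a group of transformations of the error terms that leave the observations unchanged. We show that, up to an exponentially small error, a large observation reveals exactly the orbit of the error terms under this group.

## 2. Formulation of the Problem

Let $\mathbf P$ be a program and let $\mathbf X,\mathbf Y,\mathbf Z$ be finite sets of context variables. These notions are defined in Section 3.1. Let $\Delta_n$ be uniformly distributed over the domains of $\mathbf P$ with $n$ unnamed individuals, and let $\mathbf X_n,\mathbf Y_n,\mathbf Z_n$ be the values of the three sets when $\mathbf P$ is run on $\Delta_n$. We measure dependence by the conditional mutual information, in bits:

$$\operatorname{dep}_n:=I(\mathbf X_n;\mathbf Y_n\mid \mathbf Z_n,\Delta_n).$$

For finite domains, Problem 1 of [1] asks whether $\operatorname{dep}_n=0$ for all $n$.

**Remark 1.** *This is undecidable for our programs. Let $a$ be a fair fact that causes $b$ on the condition that the domain satisfies a first-order sentence $\varphi$. Then $a$ and $b$ are independent on all finite domains if and only if $\varphi$ has no finite model, and Trakhtenbrot's theorem [9] applies.*

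Call a sequence **negligible** if it is $O(e^{-cn})$ for some $c>0$. The dependence on a single domain is polynomially bounded. Hence $\operatorname{dep}_n$ is negligible if and only if the dependence is negligible on all but a negligible share of the domains.

**Problem 1.** *How does $\operatorname{dep}_n$ behave as $n$ grows, and can we decide whether it is negligible?*

**Theorem 1.** *Let $\mathbf P$ be a function-free program that is acyclic or stratified, has rational probabilities, and has parametric constraints admitting domains of every size. Let $\mathbf X,\mathbf Y,\mathbf Z$ be finite sets of context variables.*

*i) There is a real polynomial $p$ such that $\operatorname{dep}_n-p(n)$ is negligible.*

*ii) There is an algorithm which, given $\mathbf P,\mathbf X,\mathbf Y,\mathbf Z$, decides whether $p=0$ and otherwise computes the degree of $p$.*

In particular, rates such as $1/n$, $\log n$ or $\sqrt n$ never occur.

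**Example 2.** *Let the domain say which tanks are joined by an undirected pipe and which tanks lie in the north or the south. Each pipe has a valve, which is open with probability $\frac12$, independently of the others. For each triangle of pipes a sensor reports whether an odd number of its valves is open. Let $\mathbf Z$ consist of all sensors.*

*Toggling all valves at one tank changes no reading. On almost all domains the readings determine the valves up to such toggles, as Section 4 will confirm. Let $\mathbf X$ be the valves within the north. If $\mathbf Y$ consists of the valves within the south, then $p=0$. If $\mathbf Y$ consists of the valves between north and south, then $p(n)=n/2-1$. In both cases $\mathbf X$ and $\mathbf Y$ are d-connected, while any two single valves are independent given $\mathbf Z$.*

## 3. A Formalism for Large Domains

### 3.1. Programs

We follow [1], but allow first-order conditions and stratified recursion. Fix a finite relational vocabulary with equality and constants. Its predicates are divided into **domain** and **random** predicates. Distinct constants denote distinct elements, and $[n]:=\{1,\dots,n\}$.

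**Definition 1 (Parametric Sentence [10]).** *A sentence is **parametric** if it asserts a Boolean combination $\psi$ of relational atoms for all pairwise distinct $x_1,\dots,x_r$ different from the constants, where $r\ge0$ and every atom of $\psi$ contains each of $x_1,\dots,x_r$.*

Symmetry, irreflexivity and the constraint of [1] that no room lies in both sections are conjunctions of parametric sentences. Transitivity and functionality are not. We work with one sort. Several sorts can be coded by unary predicates, which makes their sizes random.

**Definition 2 (Program).** *A **random clause** is an expression $(R:\alpha\leftarrow R_1,\dots,R_m)\Leftarrow\varphi$. Here $R$ is a random atom, the $R_i$ are random literals, $\alpha\in[0,1]$ is rational, and $\varphi$ is a first-order domain formula whose free variables occur in $R,R_1,\dots,R_m$.*

*A **program** consists of finitely many random clauses and finitely many parametric domain sentences, its **constraints**. A **domain of size** $n$ is a model of the constraints on the constants and $[n]$. We assume that domains of every size exist.*

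Given a domain, each ground instance of a clause receives an independent Boolean **error term**, which is true with probability $\alpha$. The instances whose condition and error term hold form a ground logic program.

We require one of two properties. The program is **acyclic** if on every finite domain the ground instances with true conditions have an acyclic dependency graph. It is **stratified** if no random predicate depends on itself through negation. In the first case we take the unique supported model, and in the second the perfect model. Both are reached by iterating the immediate consequence operator until it is stationary, in the second case stratum by stratum.

**Definition 3 (Context Variable).** *A **context variable** $\{R:\varphi\}$ consists of a random atom $R$ and a first-order domain formula $\varphi$ whose free variables occur in $R$. Its **value** is the set of true ground instances of $R$ that satisfy $\varphi$.*

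### 3.2. Noise Models and Views

We now collect the domain and the error terms in one random structure.

**Definition 4 (Noise Model).** *A **noise model** $\Omega$ is a finite relational vocabulary with constants, together with finitely many parametric sentences that have models of every size. For a set $S$ of individuals, $\Omega(S)$ is the set of models on the constants and $S$. We call its elements **configurations**. The **block** $x_K$ of a configuration $x$ lists the truth values of the ground atoms whose non-constant arguments form exactly the set $K$. The block $x_\emptyset$ is the **global block**.*

Let $k\ge1$ bound the arities. Each ground instance of a parametric sentence concerns a single block. Hence

$$\Omega(S)=\prod_{K\subseteq S,\ |K|\le k}A_K$$

for finite non-empty sets $A_K$. An injection $t:S'\to S$ pulls $x\in\Omega(S)$ back to $t^*x\in\Omega(S')$. For inclusions we write $x|_{S'}$.

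Throughout, $W$ is the random element of $\Omega(\mathbb N)$ with independent uniform blocks. Its law is invariant under permutations of $\mathbb N$. We write $W[S]:=W|_S$ and $W[n]:=W|_{[n]}$.

Turning a finite set $L$ of individuals into constants gives another noise model, with $\Omega^L(S)=\Omega(L\sqcup S)$.

**Definition 5 (View).** *A **view** $Z$ is a finite list of functions $f_i$ from $\Omega([d_i])$ to finite sets. Its **arity** is the largest $d_i$, or $0$ for the empty list. Its value on $x\in\Omega(S)$ is*

$$Z(x):=\big(f_i(t^*x)\big)_{i,\ t:[d_i]\to S\text{ injective}}.$$

*We write $Z[n]:=Z(W[n])$ and $Z_\infty:=Z(W)$. The concatenation of views $X$ and $Z$ is denoted by $XZ$.*

We always choose $k$ so that it also bounds the arities of the views at hand. We use Fano's inequality in the following form. If $U_n$ takes at most $2^{\operatorname{poly}(n)}$ values and can be guessed from $U'_n$ with negligible error probability, then $H(U_n\mid U_n')$ is negligible.

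The next lemma is the quantifier elimination of [6, 7], with the error made explicit.

**Lemma 1.** *From $\mathbf P,\mathbf X,\mathbf Y,\mathbf Z$ one can compute a noise model and views $X,Y,Z$ such that $\operatorname{dep}_n-I(X[n];Y[n]\mid Z[n])$ is negligible.*

*Proof.* Let $q$ be a common denominator of the probabilities. For each clause add $q$ predicates on its variables to the domain vocabulary, and require that exactly one of them holds at each tuple. This is a conjunction of parametric sentences. Declare an error term true if one of the first $\alpha q$ predicates holds. Then $W[n]$ generates the domain and the error terms with the correct joint law.

Call $x\in\Omega([n])$ **$s$-rich** if, for each $S\subseteq[n]$ with $|S|<s$, every one-point extension of $x|_S$ is realized by some point of $[n]\setminus S$. Given $W[S]$, different points realize a fixed extension independently and with a fixed positive probability. So $W[n]$ fails to be $s$-rich with negligible probability.

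Let $\psi(\bar u,v)$ be quantifier-free with at most $s$ variables. On $s$-rich configurations, $\exists v\,\psi$ holds if and only if it has a witness among $\bar u$ and the constants, or in some one-point extension. This is a computable quantifier-free condition on $\bar u$.

Choose $s$ larger than the number of variables in the first-order formulas that define the consequence operators and the context variables. Then each stage of the iteration is defined by computable quantifier-free formulas, the same for all $s$-rich configurations. There are finitely many such formulas up to equivalence, so the stages are eventually periodic. For each global block there is a finite $s$-rich configuration. It realizes every configuration of size at most $s$ with that global block, and the iteration on it becomes stationary. Hence the period is $1$.

We thus compute views $X,Y,Z$ that encode $\mathbf X_n$, $\mathbf Y_n$ and $(\mathbf Z_n,\Delta_n)$ whenever $W[n]$ is $s$-rich. By Fano's inequality all corresponding joint entropies differ negligibly. □

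## 4. Reasoning about Independence of Views

### 4.1. What an Infinite Observation Reveals

Fix a noise model and a view $Z$.

**Definition 6 (Indistinguishability).** *Let $S\subset\mathbb N$ be finite. For $x,y\in\Omega(S)$ write $x\sim_Zy$ if $Z_\infty$ has the same law given $W[S]=x$ as given $W[S]=y$. The class of $x$ is denoted by $[x]_Z$.*

**Lemma 2.**

*i) The class $[W[S]]_Z$ is almost surely a function of $Z_\infty$. Given $Z_\infty$, the configuration $W[S]$ is uniform on this class.*

*ii) For fixed $m$, the classes $[W[S]]_Z$ for all $S\subseteq[n]$ with $|S|\le m$ can be guessed simultaneously from $Z[n]$ with negligible error probability.*

*Proof.* If $x\not\sim_Zy$, the two conditional laws differ already on $Z(W[S\cup T])$ for some finite non-empty $T$ disjoint from $S$. Choose one $T$ for all pairs. The law $\mu_x$ of $Z(W[S\cup T])$ given $W[S]=x$ then determines $[x]_Z$ and is determined by it.

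The set $[n]\setminus S$ contains linearly many disjoint copies of $T$. Given $W[S]=x$, they provide independent samples from $\mu_x$. Guess the class whose law is closest to the empirical one. By Hoeffding's inequality [11] the error probability is negligible, and a union bound gives ii).

By the Borel–Cantelli lemma the class is a function of $Z_\infty$. By Definition 6, $W[S]$ and $Z_\infty$ are independent given the class. This gives i). □

### 4.2. The Symmetries of a View

We next describe the classes as the orbits of a group.

**Definition 7 (Symmetry).** *A **transformation** on a set $M$ of individuals is a family $g$ of permutations $g_K$ of $\Omega(K)$, for finite $K\subseteq M$, such that*

$$g_K(x)|_L=g_L(x|_L)\qquad\text{for all }L\subseteq K.$$

*We write $gx$ for $g_K(x)$. We call $g$ a **symmetry** of $Z$ if $Z(gx)=Z(x)$ for all $x$. The group of symmetries on $\mathbb N$ is denoted by $\Gamma_Z$.*

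Equivalently, a transformation permutes each $A_K$ in a way that may depend on $K$ and on the blocks $x_L$ with $L\subsetneq K$. To define a symmetry, it suffices to specify and check it on sets of size at most $k$. Symmetries can be restricted to subsets and transported along bijections. The elements of $\Gamma_Z$ act on $\Omega(\mathbb N)$ and preserve the law of $W$.

**Example 3.** *In Example 2, toggling all valves at one tank is a symmetry. Two configurations are indistinguishable if and only if they have the same domain and the same parity along every circuit of pipes. Indeed, the parity of a circuit can be read off with the help of an outside tank joined to all of its tanks. Long chordless circuits show that $\sim_Z$ is not determined by subsets of bounded size.*

The following theorem is a finite-state relative of the equivalence theorem for exchangeable arrays [12, Theorem 7.28] and of L. Lovász's uniqueness theorem for weighted graphs [13].

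**Theorem 2.** *For $x,y\in\Omega(S)$ we have $x\sim_Zy$ if and only if $gx=y$ for some $g\in\Gamma_Z$.*

*Proof.* A symmetry with $gx=y$ carries the law of $W$ given $W[S]=x$ to its law given $W[S]=y$, and it preserves $Z_\infty$. Hence $x\sim_Zy$.

For the converse, let $W'$ be a copy of $W$ that is conditionally independent of $W$ given $Z_\infty$. Then $Z(W')=Z(W)$ almost surely. By Lemma 2, for every finite $F$ the pair $(W[F],W'[F])$ consists of a uniform configuration and a uniform member of its class. So the law of $(W,W')$ is invariant under permutations of $\mathbb N$. If $x\sim_Zy$, then $(W[S],W'[S])=(x,y)$ has positive probability.

We use the Aldous–Hoover theorem [12, Theorem 7.22]. It states that a permutation-invariant array indexed by injective tuples $t:[r]\to\mathbb N$ has the law of $\Phi_r\big((\xi_{t(L)})_{L\subseteq[r]}\big)$. Here the $\Phi_r$ are measurable and the $\xi_K$, for finite $K\subset\mathbb N$, are independent and uniform on $[0,1]$. Apply it to the pair of top blocks of $t^*W$ and $t^*W'$. Enumerating each $K$ increasingly, we may assume

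$$(W_K,W_K')=\Phi_K\big((\xi_L)_{L\subseteq K}\big).$$

*Step 1: Given $(\xi_L)_{L\subsetneq K}$, each of $W_K$ and $W'_K$ is uniform.*

This is clear for $K=\emptyset$, so let $K=[r]$ with $r\geq1$. Fix $a\in A_K$. For injective $t:[r]\to\mathbb N$ put
$$\theta(t):=\mathbf 1[(t^*W)_K=a]-1/|A_K|.$$
For $i\in[r]$ let $\psi_i$ be a function of $(\xi_L)_{L\subseteq K\setminus\{i\}}$ with $|\psi_i|\le1$.

We apply the Cauchy–Schwarz inequality $r$ times, as is usual for box norms [14]. In round $i$ we condition on all $\xi_L$ with $i\notin L$. This removes the copies of $\psi_i$ and doubles the remaining factors, with a new point $r+i$ in place of $i$. We obtain

$$\Big|\mathbb E\,\theta(\mathrm{id})\prod_i\psi_i\Big|^{2^r}\le\mathbb E\prod_{t:\ t(i)\in\{i,r+i\}}\theta(t)=0,$$

because the factors on the right are centred functions of distinct blocks of $W$. Products $\prod_i\psi_i$ span a dense subspace of the square-integrable functions of $(\xi_L)_{L\subsetneq K}$. This proves the claim for $W$, and the same argument applies to $W'$.

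*Step 2: Construction of a random transformation.*

By recursion on $|K|\le k$ we define $g_K$ and numbers $\eta_z\in[0,1]$ for all $z\in\Omega(K)$. Write $z=(b,a)$, where $a\in A_K$ and $b$ lists the blocks $L\subsetneq K$. For each $b$, let $Q_b$ be the law of

$$\Phi_K\big((\eta_{b|_L})_{L\subsetneq K},\,s\big)\tag{1}$$

for uniform $s\in[0,1]$.

Suppose both marginals of $Q_b$ are uniform. By the Birkhoff–von Neumann theorem there is a random permutation $\pi_b$ of $A_K$ with $\mathbb P(\pi_b(a)=a')=|A_K|\,Q_b(a,a')$. For measurability, take the lexicographically least such distribution. Draw $\pi_b$. For each $a$, draw $\eta_{(b,a)}$ uniformly from those $s$ for which (1) equals $(a,\pi_b(a))$. All draws use fresh randomness. If a marginal of $Q_b$ is not uniform, put $\pi_b:=\mathrm{id}$ and $\eta_{(b,a)}:=0$.

Let $g$ act on block $K$ by $\pi_b$. This defines a random transformation.

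*Step 3: The transformation realizes $(W,W')$.*

Let $V$ be a copy of $W$ that is independent of all these draws. Run through the subsets $K$ of size at most $k$ of a finite set, in order of size. We claim that the numbers $\eta_{V[K]}$ are independent and uniform, and that
$$(V_K,(gV)_K)=\Phi_K\big((\eta_{V[L]})_{L\subseteq K}\big).$$

Assume this for the sets before $K$, and let $b$ list the blocks of $V$ at the proper subsets of $K$. By Step 1, $Q_b$ almost surely has uniform marginals. Given everything drawn for the earlier sets, $V_K$ is uniform and independent of $\pi_b$. So $(V_K,\pi_b(V_K))$ has law $Q_b$. By its definition, $\eta_{V[K]}$ is then uniform and satisfies the displayed equation.

Thus $(V,gV)$ has the law of $(W,W')$, and $Z(gV)=Z(V)$ almost surely. Every finite configuration has positive probability, and $V$ is independent of $g$. Therefore $g\in\Gamma_Z$ almost surely. If $x\sim_Zy$, then $gx=y$ with positive probability. □

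To make the orbits computable we use Ramsey's theorem, in the spirit of the canonical functions of M. Bodirsky, M. Pinsker and T. Tsankov [15].

**Definition 8 (Homogeneous Symmetry).** *Let $S$ be finite and $B$ linearly ordered. A symmetry $g$ on $S\sqcup B$ is **homogeneous in** $B$ if, for all $K,K'\subseteq B$ with $|K|=|K'|\le k$, the order isomorphism $K\to K'$ together with the identity on $S$ carries $g_{S\cup K}$ to $g_{S\cup K'}$.*

There are finitely many possibilities for $g_{S\cup K}$ up to this transport. By Ramsey's theorem, every $g\in\Gamma_Z$ therefore restricts to a homogeneous symmetry on $S\sqcup B$ for some infinite $B\subseteq\mathbb N\setminus S$.

**Lemma 3.** *The relation $\sim_Z$ is decidable, uniformly in the noise model and the view.*

*Proof.* We claim that $x\sim_Zy$ on $S$ if and only if $gx=y$ for some symmetry $g$ on $S\sqcup B$ that is homogeneous in $B$, where $|B|=k$. This can be checked by finite search.

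Necessity follows from Theorem 2 and the preceding remark. Conversely, given such a $g$, copy it along order isomorphisms to all sets $S\cup K$ with $K\subseteq\mathbb N\setminus S$ and $|K|\le k$. By homogeneity the copies commute with restriction. So they define an element of $\Gamma_Z$ that maps $x$ to $y$. □

### 4.3. What a Finite Observation Reveals

We now show that $Z[n]$ reveals essentially as much about $W[n]$ as $Z_\infty$ does. Lemma 2 recovers the classes of all small subsets. By Example 3 these need not determine the class of the whole configuration, but we prove that they typically do. We will transform a competing configuration into $W[n]$ first globally, then around single points, then around pairs, and so on.

For finite $L\subset\mathbb N$, let $\Gamma_Z^L$ be the group of those $g\in\Gamma_Z$ that change only blocks containing $L$.

**Definition 9 (Tame Configuration).** *Let $L\subseteq S\subseteq F$ be finite. A configuration $x\in\Omega(F)$ is **$(L,S)$-tame** if the following holds. Whenever $y\sim_Zx$ agrees with $x$ on all blocks not containing $L$, some $g\in\Gamma_Z^L$ maps $y|_S$ to $x|_S$.*

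**Lemma 4.** *As $F$ increases to $\mathbb N$, the probability that $W[F]$ is $(L,S)$-tame tends to $1$.*

*Proof.* Let $U$ list the blocks of $W$ that do not contain $L$. In the noise model $\Omega^L$, the pair $(Z_\infty,U)$ is the value of a view whose symmetries are exactly the elements of $\Gamma_Z^L$. By Lemma 2 and Theorem 2, $W[S]$ is uniform on its $\Gamma^L_Z$-orbit given $(Z_\infty,U)$.

Let $\mathcal F_F$ be the $\sigma$-field generated by $[W[F]]_Z$ and the blocks of $U$ inside $F$. By Theorem 2 these $\sigma$-fields increase with $F$, and $\mathcal F_F$ determines $Z(W[F])$. By Lemma 2 they generate $\sigma(Z_\infty,U)$, up to null sets.

Given $\mathcal F_F$, the configuration $W[F]$ is uniform on the set of all $y$ considered in Definition 9. This set is an orbit of the subgroup of $\Gamma_Z$ that fixes the blocks of $W[F]$ not containing $L$. Restriction commutes with the action. So, given $\mathcal F_F$, the configuration $W[S]$ is uniform on the set $O_F$ of the restrictions $y|_S$.

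By martingale convergence, the uniform distribution on $O_F$ tends almost surely to the uniform distribution on the $\Gamma_Z^L$-orbit of $W[S]$. Since $\Omega(S)$ is finite, the two sets are eventually equal. This implies tameness. □

A **coloured hypergraph** assigns a colour from a fixed finite palette to each injective tuple of at most $k$ vertices. A property of such hypergraphs is **hereditary** if it is preserved under isomorphism and restriction.

**Theorem 3 (T. Austin and T. Tao [16, Theorem 1.5]).** *For every hereditary property and every $\varepsilon>0$ there are $N$ and $\delta_0>0$ with the following feature. Let a finite coloured hypergraph with at least $N$ vertices have the property on a proportion at least $1-\delta_0$ of its $N$-subsets. Then some hypergraph on the same vertices has the property, and the restrictions of the two differ on a proportion at most $\varepsilon$ of the $k$-subsets.*

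**Notation 1.** *Put $x:=W[n]$. Call $y\in\Omega([n])$ **$m$-similar** to $x$ if $y|_S\sim_Zx|_S$ whenever $|S|\le m$. For $L\subseteq[n]$ define*

$$d_L(y):=\mathbb P_M\big(y|_{L\cup M}\ne x|_{L\cup M}\big),$$

*where $M=\{v_1,\dots,v_k\}$ for independent uniform $v_i\in[n]$.*

**Lemma 5.** *For $0\le r\le k$ and $\varepsilon>0$ there are $\delta>0$ and $m$ such that, outside an event of negligible probability, $x$ has the following property. If $y$ is $m$-similar to $x$ and $d_{L'}(y)\le\delta$ for all $L'$ of size $r-1$, then some $g\in\Gamma_Z$ satisfies $d_L(gy)\le\varepsilon$ for all $L$ of size $r$. For $r=0$ the condition on $d_{L'}$ is void.*

*Proof.* We may assume that $n$ is large.

*Step 1: Repair around one set $L$ of size $r$.*

Encode a pair of configurations on $L\sqcup M$ as a coloured hypergraph on $M$. The colour of a tuple of length $j$ is the pair of pullbacks to $\Omega(L\sqcup[j])$. Let $\mathcal Q$ be the property of encoding a pair whose members lie in one $\Gamma_Z^L$-orbit. It is hereditary, since $\Gamma_Z^L$ is invariant under permutations of $\mathbb N\setminus L$. Take $N$ and $\delta_0$ from Theorem 3 for $\mathcal Q$ and $\varepsilon/4$.

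Consider injective $N'$-tuples outside $L$, where $N'\ge\max(N,k)$. Call such a tuple **wild** if the restriction of $x$ to $L$ and the tuple is not $(L,S)$-tame, where $S$ consists of $L$ and the first $N$ entries. By Lemma 4 we can fix $N'$ so that a tuple is wild with probability at most $\delta_0/4$, given any value of $W[L]$. By symmetry these constants do not depend on $L$.

The proportion of wild tuples is an average of proportions taken over $\lfloor(n-r)/N'\rfloor$ disjoint tuples. Disjoint tuples are wild independently given $W[L]$. Hoeffding's bound therefore applies to the average by convexity [11, §5]. So, outside an event of negligible probability, for every $L$ a proportion at most $\delta_0/2$ of the tuples is wild. Assume this, put $m:=r+N'$, and let $y$ be as in the statement.

Choose an injective $N'$-tuple outside $L$ uniformly. Consider a block within $L$ and this tuple that does not contain $L$. It lies in the union of an $(r-1)$-subset of $L$ and $k$ of the entries. So $x$ and $y$ differ on some such block with probability at most $2r(N')^k\delta$. Choose $\delta$ so that this is at most $\delta_0/2$.

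If they differ on no such block and the tuple is not wild, then $(y,x)$ has property $\mathcal Q$ on the first $N$ entries, by $m$-similarity and tameness. Thus Theorem 3 applies. It yields $y^*,x^*\in\Omega([n])$ and $g^L\in\Gamma_Z^L$ with $g^Ly^*=x^*$. Moreover, $(y^*,x^*)$ and $(y,x)$ agree on $L\cup M$ for all but a proportion $\varepsilon/4$ of the $k$-subsets $M$ of $[n]\setminus L$. For these $M$, the configurations $g^Ly$ and $x$ agree on $L\cup M$. Hence

$$d_L(g^Ly)\le\varepsilon/4+O(1/n)\le\varepsilon/2.$$

For $r=0$ we are done.

*Step 2: Combining the repairs.*

Call an $r$-set $L$ **bad** if $d_L(y)>\varepsilon/2$. Let $g$ be the product of the $g^L$ over all bad sets, in any order.

Let $|L'|=r-1$. A block has at most $k$ points, so a block within $L'$ and $k+1$ sampled points already lies within $L'$ and $k$ of them. Hence the average of $d_{L'\cup\{v\}}(y)$ over $v\in[n]$ is at most $(k+1)\delta$. By Markov's inequality, $L'\cup\{v\}$ is bad for a proportion at most $2(k+1)\delta/\varepsilon$ of the points $v$.

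Now fix an $r$-set $L$ and sample $M$. Any other $r$-subset of $L\cup M$ has the form $L'\cup\{v_i\}$, where $L'$ is an $(r-1)$-subset of $L\cup\{v_j:j\ne i\}$. So $L\cup M$ contains a bad set other than $L$ with probability at most
$$k\,4^k\cdot2(k+1)\delta/\varepsilon .$$
Decrease $\delta$ so that this is at most $\varepsilon/2$.

If there is no such bad set, then $g$ acts on $\Omega(L\cup M)$ as $g^L$ when $L$ is bad, and as the identity otherwise. In both cases we obtain $d_L(gy)\le\varepsilon/2+\varepsilon/2$. □

**Theorem 4.** *For every view $Z$, the class $[W[n]]_Z$ can be guessed from $Z[n]$ with negligible error probability. Consequently, for all views $X$ and $Y$, the three quantities*

$$I(X[n];Y[n]\mid Z[n]),\qquad I(X[n];Y[n]\mid Z[n+1]),\qquad I(X[n];Y[n]\mid Z_\infty)$$

*differ negligibly.*

*Proof.* Put $\varepsilon_k:=1/2$. For $r=k,\dots,0$ take $\delta_r$ and $m_r$ from Lemma 5 for $r$ and $\varepsilon_r$, and put $\varepsilon_{r-1}:=\delta_r$. Let $m$ be the largest $m_r$. Assume that $x=W[n]$ avoids the $k+1$ exceptional events.

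Let $y$ be $m$-similar to $x$. By Theorem 2, symmetries preserve $m$-similarity. So we can apply Lemma 5 for $r=0,\dots,k$ in turn. We obtain $g\in\Gamma_Z$ with $d_L(gy)\le1/2$ for all $k$-sets $L$. If $gy$ and $x$ differed on $L$, we would have $d_L(gy)=1$. Hence $gy=x$, and $y\sim_Zx$.

To guess the class, first guess the classes of all sets of size at most $m$ by Lemma 2. Then output the class of any configuration that fits them. This proves the first claim.

Put $C_n:=[W[n]]_Z$. By Fano's inequality, $H(C_n\mid Z[n])$ is negligible. For every function $U$ of $W[n]$, Lemma 2 gives

$$H(U\mid Z[n])\ge H(U\mid Z[n+1])\ge H(U\mid Z_\infty)=H(U\mid C_n)\ge H(U\mid Z[n])-H(C_n\mid Z[n]).$$

Apply this to $X[n]$, to $Y[n]$ and to the pair. □

**Remark 2.** *Special cases of the first claim are familiar. For hidden unary predicates observed through a graph, it is exact recovery in dense block models [17]. For Example 2 it says that the first mod $2$ cohomology of a dense random clique complex typically vanishes; compare [18].*

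### 4.4. Deciding Independence in the Infinite Universe

We reduce independence of infinite views to two tests. One concerns a finite configuration, and the other concerns a view of smaller arity. The finite configuration comes from structural Ramsey theory.

**Theorem 5 (J. Nešetřil and V. Rödl [19], F. Abramson and L. Harrington [20]).** *Consider finite linearly ordered sets in which each $r$-subset, for $1\le r\le k$, carries a label from a fixed finite set depending on $r$. For every such structure $u$ and every $q$ there is such a structure $w$ with the following property. For every $q$-colouring of the subsets of $w$ of size at most $k$, there is a copy of $u$ in $w$ on which the colour of a subset depends only on its isomorphism type.*

Ordered configurations with a fixed global block $a\in\Omega(\emptyset)$ are exactly structures of this kind. Let $u_a$ be one that contains all those of size at most $k$. Let $w_a\in\Omega(J_a)$ be given by Theorem 5 for $u_a$ and $q=|\Omega([2k])|!$, where $J_a\subset\mathbb N$. We can compute $w_a$ by exhaustive search.

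Call a symmetry **trivial on** a set $T$ if $g_K=\mathrm{id}$ for all finite $K\subseteq T$.

**Lemma 6.** *Let $S\supseteq J_a$ be finite. Let $x,y\in\Omega(S)$ satisfy $x\sim_Zy$ and $x|_{J_a}=y|_{J_a}=w_a$. Then some element of $\Gamma_Z$ that is trivial on $\mathbb N\setminus S$ maps $x$ to $y$.*

*Proof.* Let $G$ be the group of permutations of $\Omega(S)$ induced by the elements of $\Gamma_Z$ that are trivial on $\mathbb N\setminus S$. If $T$ is countably infinite, then by transport $h_S\in G$ for every symmetry $h$ on $S\sqcup T$ that is trivial on $T$.

By Theorem 2 there is $g\in\Gamma_Z$ with $gx=y$. It fixes $w_a$ and hence $a$. We may therefore redefine it to be the identity on all configurations with another global block. It suffices to show $g_S\in G$.

Choose an infinite $B\subseteq\mathbb N\setminus S$ such that $g$ is homogeneous in $B$ on $S\sqcup B$. Let $B_0$ consist of the first $k$ points of $B$. Colour each $L\subseteq J_a$ of size at most $k$ by $g_{L\cup B_0}$, transported to $[|L|+k]$ by listing first $L$ and then $B_0$ in order. By the choice of $w_a$, there is a copy $J'\subseteq J_a$ of $u_a$ on which this colour depends only on the ordered isomorphism type of $w_a|_L$.

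Let $T$ be a new countably infinite ordered set, and order $S\sqcup B$ with $S$ first. We define a symmetry $h$ on $T\sqcup S\sqcup B$. Let $L\subseteq T$ and $K\subseteq S\sqcup B$ with $|L|+|K|\le k$, and let $z\in\Omega(L\cup K)$. If $z_\emptyset\neq a$, put $hz:=z$. Otherwise proceed as follows:

1.) Choose $L^*\subseteq J'$ such that $w_a|_{L^*}$ and $z|_L$ are isomorphic as ordered configurations.

2.) Choose $K^*\subseteq B_0$ with $|K^*|=|K|$.

3.) Transport $z$ to $L^*\cup K^*$ along the two order isomorphisms, apply $g$, and transport back.

The result does not depend on $K^*$, by homogeneity. It does not depend on $L^*$, by the choice of $J'$. Admissible choices for $z$ restrict to admissible choices for its restrictions, so $h$ commutes with restriction.

Since $g$ fixes $w_a$, we have $(hz)|_L=z|_L$. Thus $h$ is trivial on $T$. Also, $hz$ determines the admissible sets $L^*$, and hence determines $z$. So $h_{L\cup K}$ is a permutation. Finally, $h$ preserves $Z$ because $g$ does.

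Restricting $h$ to $S\sqcup T$ shows $h_S\in G$. By homogeneity, $h$ and $g$ agree on $B$. So $h^{-1}g$ is a symmetry on $S\sqcup B$ that is trivial on $B$, and $h_S^{-1}g_S\in G$. Hence $g_S\in G$. □

**Lemma 7.** *For views $X,Y,Z$, the values $X_\infty$ and $Y_\infty$ are independent given $Z_\infty$ if and only if the following assertions hold:*

*i) For every $a\in\Omega(\emptyset)$, the event $E_a:=\{W[J_a]\sim_{XZ}w_a\}$ is independent of $Y_\infty$ given $Z_\infty$.*

*ii) For one, and hence by symmetry every, infinite and co-infinite $P\subset\mathbb N$ and $v\notin P$, the value $X(W[P\cup\{v\}])$ is independent of $Y_\infty$ given $X(W[P])$ and $Z_\infty$.*

*Proof.* By Lemma 2, the event $E_a$ is determined by $(X_\infty,Z_\infty)$. So independence implies i). It implies ii) by weak union.

Conversely, assume i) and ii). Fix $a$ and a finite $S\supseteq J_a$. Let $\mathcal Y$ be an event determined by $Y(W[S])$. By Lemma 2,

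$$\mathbb P(\mathcal Y\mid X_\infty,Z_\infty)=\phi(W[S])$$

for a function $\phi$ on $\Omega(S)$ that is constant on $\sim_{XZ}$-classes.

Let $P$ be infinite, co-infinite and disjoint from $S$. Add the points of $\mathbb N\setminus P$ one at a time and apply ii) in each step. By martingale convergence,

$$\phi(W[S])=\mathbb P(\mathcal Y\mid X(W[P]),Z_\infty).$$

An element $g\in\Gamma_Z$ that is trivial on $\mathbb N\setminus S$ preserves $W[P]$, $Z_\infty$ and the law of $W$. Hence $\phi(gx)=\phi(x)$ for all such $g$ and all $x\in\Omega(S)$.

Now let $x\sim_Zy$, and assume that both $x|_{J_a}$ and $y|_{J_a}$ lie in $[w_a]_{XZ}$. By Theorem 2 there are $\gamma,\gamma'\in\Gamma_{XZ}\subseteq\Gamma_Z$ such that $\gamma x$ and $\gamma'y$ both restrict to $w_a$. Lemma 6 applies to this pair and gives

$$\phi(x)=\phi(\gamma x)=\phi(\gamma'y)=\phi(y).$$

So on $E_a$ the value $\phi(W[S])$ agrees with a function $\psi$ of $[W[S]]_Z$, which is determined by $Z_\infty$. Using i) in the last step, we obtain

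$$\psi\,\mathbb P(E_a\mid Z_\infty)=\mathbb E\big[\phi(W[S])\mathbf 1_{E_a}\mid Z_\infty\big]=\mathbb P(\mathcal Y\cap E_a\mid Z_\infty)=\mathbb P(\mathcal Y\mid Z_\infty)\,\mathbb P(E_a\mid Z_\infty).$$

Therefore, almost surely on $E_a$,

$$\mathbb P(\mathcal Y\mid X_\infty,Z_\infty)=\mathbb P(\mathcal Y\mid Z_\infty).\tag{2}$$

This holds for all events $\mathcal Y$ that depend on finitely many entries of $Y_\infty$. By symmetry it also holds on every image of $E_a$ under a permutation of $\mathbb N$. Given $W_\emptyset=a$, infinitely many disjoint copies of $J_a$ carry independent configurations, so almost surely one of them carries $w_a$. As $a$ was arbitrary, (2) holds almost everywhere. □

**Example 4.** *Assertion i) is needed. Change Example 2 so that $Z$ reports the parities of all circuits of length four. Let $X$ and $Y$ report the parities of the northern and the southern triangles, respectively. Given $Z_\infty$, the parity of one triangle determines that of all others, so ii) holds. But toggling every valve is a symmetry that changes all these parities. Hence $X$ and $Y$ share exactly one bit, and $p=1$.*

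**Notation 2.** *Turn one individual $v$ into a constant. A view $X$ gives two views of $\Omega^{\{v\}}$. The first lists the entries at tuples avoiding $v$ and is again called $X$. The second, $\partial X$, lists the entries at tuples containing $v$. Let $X^+$ be their concatenation. If $X$ has arity $0$, then $\partial X$ is empty. Otherwise $\partial X$ has smaller arity than $X$.*

**Theorem 6.** *Given a noise model and views $X,Y,Z$, it is decidable whether $X_\infty$ and $Y_\infty$ are independent given $Z_\infty$.*

*Proof.* We decide the two assertions of Lemma 7, by recursion on the arity of $X$.

By Lemma 2, assertion i) says that for all $a$ and all $x\in\Omega(J_a)$, the set $[w_a]_{XZ}$ has the same density in $[x]_{YZ}$ as in $[x]_Z$. This is decidable by Lemma 3.

Assertion ii) is trivially true if $X$ has arity $0$. Otherwise pass to $\Omega^{\{v\}}$ and add an unconstrained unary predicate, which we call the mark. Obtain views $X'$ from $X$ and $X''$ from $\partial X$ by blanking every entry that involves an unmarked individual other than $v$. Let $Z'$ consist of $Z^+$, $X'$ and the marks.

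The set $P$ of marked individuals is independent of $W$, and it is almost surely infinite and co-infinite. Conditioning on the marks shows that ii) holds if and only if $X''_\infty$ and $Y^+_\infty$ are independent given $Z'_\infty$. Since $X''$ has smaller arity than $X$, this is decidable by recursion. □

### 4.5. The Dependence Polynomial

*Proof of Theorem 1.* By Lemma 1 it suffices to treat $D_n:=I(X[n];Y[n]\mid Z[n])$ for views. We use induction on the sum of the arities of $X$ and $Y$, simultaneously for all noise models and all $Z$.

Regard the point $n+1$ as the constant $v$ of Notation 2. The chain rule gives

$$D_{n+1}=I\big(X[n];Y[n]\mid Z[n+1]\big)+D'_n+D''_n,$$

where

$$D'_n:=I\big(X[n];\partial Y[n]\mid Y[n],Z^+[n]\big),\qquad D''_n:=I\big(\partial X[n];Y^+[n]\mid X[n],Z^+[n]\big).$$

By Theorem 4, the first summand differs negligibly from $D_n$. Each of $D'_n$ and $D''_n$ is either identically zero or an instance with a smaller sum of arities. So they differ negligibly from polynomials $p'$ and $p''$, and

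$$D_{n+1}-D_n=p'(n)+p''(n)+e_n$$

for a negligible sequence $e_n$. Partial sums of a polynomial form a polynomial, and $\sum_{j<n}e_j$ is a constant minus a negligible tail. Hence $D_n-p(n)$ is negligible for a polynomial $p$ with $p(n+1)-p(n)=p'(n)+p''(n)$. This proves i).

By Theorem 4, the sequence $I(X[n];Y[n]\mid Z_\infty)$ also differs negligibly from $p(n)$. It is non-negative and non-decreasing. So $p=0$ if and only if it vanishes identically, that is, if and only if $X_\infty$ and $Y_\infty$ are independent given $Z_\infty$. Theorem 6 decides this.

It remains to compute the degree when $p\ne0$. By recursion we know whether $p'$ and $p''$ vanish, and their degrees otherwise. If both vanish, then $p$ has degree $0$. If not, their leading terms cannot cancel, because mutual information is non-negative. Then $\deg p=1+\max(\deg p',\deg p'')$, where $\deg0:=-\infty$. This proves ii). □

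Taking $\mathbf Y=\mathbf X$ and $\mathbf Z=\emptyset$, we obtain:

**Corollary 1.** *Under the assumptions of Theorem 1, the entropy $H(\mathbf X_n\mid\Delta_n)$ differs negligibly from a polynomial in $n$.*

## 5. Conclusion

We studied independence of context variables on uniformly random domains, for function-free acyclic or stratified programs with rational probabilities and parametric constraints. A large observation reveals the error terms up to the symmetries of what is observed. It follows that conditional dependence is a polynomial in the domain size, up to an exponentially small error. A Ramsey argument decides whether this polynomial vanishes, and a recursion on arities computes its degree.

Our algorithm relies on exhaustive search for Ramsey witnesses, and we claim no useful bound on its running time. It does not compute the coefficients of the polynomial or the rate of the error. Determining these, and the complexity of the decision problem, remains open. It would also be interesting to treat sparse domains and constraints such as transitivity or functionality, where the blocks of a random domain are no longer independent.
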